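# Sharp Last-Layer Width Bounds for Neural Operator Learning of Laplace Dirichlet-to-Neumann Maps on Analytic and Gevrey Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal-Part Decomposed Neural Operators (PPDNO) represent the planar Laplace Dirichlet-to-Neumann (DtN) map as a Fourier multiplier plus a learned residual of rank $r$. The last hidden layer of the geometry network has $W$ neurons, with $W=r^2$ by default. The existing analysis gives a rate in $r$ but none in $W$.

We determine the best uniform error when the $W$ features may be arbitrary functions of the boundary. For curves whose Fourier coefficients decay like $e^{-\omega(|k|)}$, this error is $e^{-(1+o(1))T}$. Here $T$ is the largest number for which $\{\omega(|x|)\le T\}$ has length at most $r$ and $\{\omega(|x|)+\omega(|y|)\le T\}$ has area at most $2W$. The formula holds on bounded chord-arc classes when $\omega$ is concave, superlogarithmic and sublinear, and on analytic balls about the circle of radius less than one. The required width is asymptotic to $r^2/4$ in the analytic case, and every exponent between $1$ and $2$ occurs for a suitable $\omega$.

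On the Fourier-parameterized benchmark with uniformly placed point sources, every PPDNO has population loss at least $e^{-C\min(r,\sqrt W)}$, whatever its depth, weights or sensors. With the rank constraint removed, the width formula extends to small periodic Gevrey graphs in every dimension.

## 1 Introduction

DtN maps describe the boundary response of a domain in impedance tomography, domain decomposition and free-surface flow. When many domains must be treated, one wants a surrogate that takes the shape as an input.

Ling, Ying and Zhou [1] build such a surrogate on the splitting
$$\Lambda_X=|D|+R_X ,$$
where $X$ parameterizes the boundary and $R_X$ is smoothing. They approximate $R_X$ with $r$ trunk functions that do not depend on $X$, and prove the rate $O(r^{-m})$ for $C^m$ kernels. The error of the geometry network enters their final bound as an unquantified term $E_{\rm net}$. Their default width for this network is $r^2$.

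That width imposes a restriction of its own. The output layer is affine, so $W$ neurons in the last hidden layer confine all predicted operators to one $W$-dimensional affine space. About $r$ numbers describe a boundary to the accuracy that rank $r$ can reach, so one might hope that $W=O(r)$ is enough. We show that it is not enough on analytic and Gevrey classes. The required width equals, to leading order, the number of significant *pairs* of Fourier modes of the boundary.

We make three contributions.

1. We find the exact leading term in the exponent of the optimal error, jointly in $r$ and $W$, for a scale of infinitely smooth classes (Theorem 5.1). Smallness is assumed only in the analytic case.
2. We show that the optimal error is root-exponential in $W$ already for the finite-dimensional Fourier-parameterized family of [1]. The lower bound also holds for the population loss with point-source data (Theorem 6.1).
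3. We prove the same width law for small periodic Gevrey graphs in higher dimensions (Theorem 5.3).

The lower bounds apply to actual networks. The upper bounds leave the features, trunk functions and input functionals unrestricted, and do not bound the size of earlier layers.

## 2 Related Work

**Neural Approximation of Boundary Operators.** Harbrecht and Schwab [3] derive expression rates from holomorphic dependence on the shape. Choi, Han and Lim [2] approximate Neumann–Poincaré operators of finitely smooth curves with $2n$ trunk functions and $O(n^2\log^2n)$ hidden neurons. They use the same divided difference of the parameterization as we do. Their lower bound comes from Fourier truncation and does not constrain the width. The principle that a linear output stage yields lower bounds appears in [4, 5].

**Kolmogorov Widths.** Holomorphic maps nearly preserve algebraic decay of widths, as Li and Zhang [7] proved, improving on Cohen and DeVore [6]. Li and Zhang also show that exponential decay for the parameter set implies no bound $Ce^{-cn^\beta}$ for its image. Holomorphy alone therefore cannot give our rates. Bachmayr and Cohen [8] use relations among Taylor coefficients to improve width bounds for piecewise constant diffusion problems. We know of no earlier matching bounds for the widths of DtN families over analytic or Gevrey shapes.

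**Classical Tools.** Counting the significant matrix entries of DtN maps goes back to Mandache [9]. The shape expansion is that of Craig and Sulem [10], and the flattened expansion in Appendix D follows Nicholls and Reitich [11]. Lemma B.2 adapts the piecewise polynomial structure of discrete B-splines [12]. The distance-matrix estimate in Appendix D is in the tradition of Schoenberg and Ball [13].

## 3 Background

### 3.1 Dirichlet-to-Neumann Maps

Give $\mathbb T=\mathbb R/2\pi\mathbb Z$ normalized measure. Let $e_k(t)=e^{ikt}$ and $D=-i\partial_t$, and let $P_\pm$ project onto strictly positive and strictly negative frequencies.

Let $X:\mathbb T\to\mathbb C$ be a smooth, regular, counterclockwise Jordan curve. As in [1], set
$$\Lambda_Xf=|X'|\,(\partial_nu)\circ X,\qquad R_X=\Lambda_X-|D|,$$
where $u$ is harmonic inside the curve and $u\circ X=f$. Dilating $X$ does not change $R_X$.

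For an operator $B$, write $B(j,k)=\langle Be_{-k},e_j\rangle$ for the Fourier coefficients of its kernel. The residual is symmetric and real, meaning that $R_X(j,k)=R_X(k,j)=\overline{R_X(-j,-k)}$.

In the planar results, $\|\cdot\|$ may be any of the operator norms $L^2\to L^2$, $L^2\to L^\infty$ or $C^0\to L^2$. We use only
$$\sup_{j,k}|B(j,k)|\le\sup_k\|Be_k\|_{L^2}\le\|B\|\le\|B\|_1:=\sum_{j,k}|B(j,k)|.$$

### 3.2 Geometry Classes

A *weight* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(x)/\log x\to\infty$. We write $\omega(x)$ for $\omega(|x|)$. Every weight is subadditive.

For $p:\mathbb T\to\mathbb C$, put
$$X_p=(1+p)e_1,\qquad R_p=R_{X_p},\qquad \|p\|_\omega=\sum_k(1+|k|)e^{\omega(k)}|\hat p(k)|.$$
Real $p>-1$ give star-shaped curves in polar parameterization. For $M>0$ and $0<c<1$, let $\mathcal A_\omega(M,c)$ consist of the counterclockwise curves $X_p$ with
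$$\|p\|_\omega\le M,\qquad |X_p(s)-X_p(t)|\ge c\,|e^{is}-e^{it}|.$$
This is the analogue of the admissible class of [1], with $\|\cdot\|_\omega$ in place of the $C^n$ norm.

Finally, define the *cross* and its area by
$$H_T=\{(x,y)\in\mathbb R^2:\omega(x)+\omega(y)\le T\},\qquad V(T)=|H_T|.$$

## 4 Model Class

An *$(r,W)$-model* has the form
$$\mathcal N(X)=B_0+\sum_{i=1}^W\varphi_i(X)B_i. \tag{1}$$
The $B_i:C^0\to L^2$ are fixed bounded real operators. The ranges of $B_1,\dots,B_W$ lie in a common *trunk space* of dimension at most $r$. The features $\varphi_i$ are arbitrary real functions of $X$.

PPDNO predicts $\mathrm{MLP}_s(s)^\top\mathrm{MLP}_X(z_X)\boldsymbol f$, where $z_X$ and $\boldsymbol f$ are samples of $X$ and $f$. This is an $(r,W)$-model whose features are the last hidden activations of $\mathrm{MLP}_X$.

For a family $\mathcal A$ of curves, define
$$\mathcal E(r,W;\mathcal A)=\inf_{\mathcal N}\ \sup_{X\in\mathcal A}\|R_X-\mathcal N(X)\|.$$
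Without the rank constraint, this is the affine Kolmogorov width of $\{R_X\}$. Our lower bounds in $W$ thus also cover any method that combines $W$ stored operators linearly, such as kernel regression on $W$ training geometries.

## 5 Theoretical Analysis

We first state the planar result, then its consequence for the balance of $W$ against $r$, and then its extension to surfaces. Proofs are in Appendices A, B and D.

**Theorem 5.1 (Optimal error in rank and width).** *Let $\omega$ be a weight. Assume either that $\omega(x)=o(x)$, or that $\omega(x)=\rho x$ and $M<1$. Then, as $\min(r,W)\to\infty$,*
$$-\log\mathcal E\big(r,W;\mathcal A_\omega(M,c)\big)=(1+o(1))\,\min\{\omega(r/2),\,V^{-1}(2W)\}.$$
*The same holds for the subclass with real $p>-1$.*

The lower bound on $\mathcal E$ comes from the quadratic term of $p\mapsto R_p$. A second difference of its matrix equals $\hat p(j)\hat p(k)$, so each unordered pair in the cross costs one feature. The upper bound shows that all higher-order terms together cost asymptotically no more. Outside the cross, their matrices are piecewise polynomials of low degree along antidiagonals.

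Let $r_\varepsilon$ be the least rank that achieves error $\varepsilon$ with some width. Let $W_\varepsilon$ be the least width that achieves it with some rank.

**Corollary 5.2 (Width versus rank).** *Under the assumptions of Theorem 5.1, the following hold as $\varepsilon\to0$.*

*(a) If $\omega(x)=\rho x^\gamma$ with $0<\gamma\le1$, then*
$$r_\varepsilon\sim2\Big(\frac{\log(1/\varepsilon)}{\rho}\Big)^{1/\gamma},\qquad W_\varepsilon\sim\frac{\Gamma(1+1/\gamma)^2}{2\,\Gamma(1+2/\gamma)}\,r_\varepsilon^2 .$$
*In particular, $W_\varepsilon\sim r_\varepsilon^2/4$ in the analytic case $\gamma=1$.*

*(b) If $\omega(x)=\log^\nu(e^\nu+x)-\nu^\nu$ with $\nu>1$, then $\log W_\varepsilon/\log r_\varepsilon\to2^{1-1/\nu}$.*

For surfaces the principal symbol depends on the geometry, so we drop the rank constraint. For $\eta:\mathbb T^d\to\mathbb R$, let
$$G(\eta)f=\sqrt{1+|\nabla\eta|^2}\;\partial_nu,$$
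where $u$ is the bounded harmonic function in $\{y<\eta(x)\}$ with trace $f$. Define $\|\eta\|_\omega$ and $H_T\subset\mathbb R^d\times\mathbb R^d$ as above, and let $V_d(T)$ be the volume of $H_T$.

**Theorem 5.3 (Higher dimensions).** *Let $d\ge2$, let $\omega(x)=\rho x^\gamma$ with $0<\gamma<1$, and let $0<M\le1/10$. Let $\mathcal E_d(W)$ be the best uniform error in the $H^{1/2}\to H^{-1/2}$ norm when $\{G(\eta):\|\eta\|_\omega\le M\}$ is approximated from a $W$-dimensional affine space of real operators. Then*
$$-\log\mathcal E_d(W)=(1+o(1))\,V_d^{-1}(2W)\qquad(W\to\infty).$$

## 6 The Benchmark Families

### 6.1 Fourier-Parameterized Domains

Let $\mathcal P_K$ be the set of real, mean-zero trigonometric polynomials $p>-1$ of degree at most $K$. It is open and convex in $\mathbb R^{2K}$. Up to dilation, the Fourier-parameterized domains of [1] are the curves $X_p$ with $p\in\mathcal P_4$.

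We call a law $\mu$ of pairs $(X,f)$ a *point-source law* if it dominates a positive multiple of the law of
$$X=a_0X_p,\qquad f=c_1\log|X-y|.$$
Here $a_0,p,c_1,y$ are independent and uniformly distributed on, respectively, an interval about $1$, a cube about $0$ in some $\mathcal P_K$ with $K\ge2$, an interval, and the annulus $3/2\le|y|\le7/4$. The distribution in [1, Section 6.3] is a point-source law when source radii and angles are drawn uniformly.

**Theorem 6.1 (Finitely many shape parameters).** *Let $r,W\ge1$ and $n=\min(r,\sqrt W)$.*

*(a) If $K\ge2$ and $\mathcal A\subset\mathcal P_K$ is compact with nonempty interior, then*
$$e^{-Cn}\le\mathcal E(r,W;\mathcal A)\le Ce^{-n/C},$$
*where $C$ depends only on $\mathcal A$.*

*(b) If $\mu$ is a point-source law, every $(r,W)$-model with measurable features satisfies*
$$\mathcal L_{\rm pop}=\mathbb E_\mu\|R_Xf-\mathcal N(X)f\|_{L^2}^2\ge e^{-Cn},$$
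*where $C$ depends only on $\mu$.*

A loss that is exponentially small in $r$ therefore requires $W\gtrsim r^2$. The proof is in Appendix C.

**Remark 6.2.** The condition $K\ge2$ is necessary. For $p\in\mathcal P_1$ we have $X_p=\bar\alpha+e_1+\alpha e_2$ with $|\alpha|<1/2$. This is a conformal parameterization, so $R_p=0$.

### 6.2 Elliptical Domains

The ellipses of [1] are easier. Up to dilation, $X=e_1+qe_{-1}$ with $q$ real. Since $e_k+q^ke_{-k}$ is a polynomial in $X$,
$$R_X\cos kt=-\frac{2kq^k}{1+q^k}\cos kt,\qquad R_X\sin kt=\frac{2kq^k}{1-q^k}\sin kt .$$
These operators are simultaneously diagonal, so $W=r$ features reproduce their Fourier truncations of rank $r$.

## 7 Conclusion

On the analytic, Gevrey and Fourier-parameterized classes studied here, the default width $r^2$ of PPDNO has the right order. Greater depth, more sensors and better training cannot reduce that order while the output layer remains affine. The results concern the Laplace equation and infinitely smooth boundaries. They describe growth in $r$ and $W$ and do not predict the errors measured at the particular ranks used in [1]. The Helmholtz equation, closed surfaces and the exact constant in Theorem 6.1 are left open.

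## Appendix A. Details of the Residual Operator

Throughout the proofs, $0<\theta\le1/4$ is arbitrary. Constants may depend on $\theta$ and on the geometry class, but not on $r$, $W$, $T$ or the model.

Put $z=e^{is}$ and $w=e^{it}$, and define
$$Q(s,t)=\frac{X_p(s)-X_p(t)}{z-w}=1+\sum_k\hat p(k)\Delta_k,\qquad \Delta_k=\frac{z^{k+1}-w^{k+1}}{z-w}.$$
Each $\Delta_k$ is a sum of at most $1+|k|$ monomials $\pm z^jw^l$, with $j+l=k$ and $|j|+|l|=|k|$. Hence $|Q-1|\le\|p\|_\omega$, and $\mathcal A_\omega(M,c)$ contains $X_p$ whenever $\|p\|_\omega\le\min(M,1-c)$.

For any curve as in Section 3.1, $Q$ is symmetric and has no zeros. Its winding number along the diagonal vanishes by the theorem of turning tangents. By symmetry, its winding numbers in $s$ and $t$ vanish as well, so $Q$ has a smooth logarithm $\ell$. Set $\tilde\ell=\bar\ell$. Let $A$ and $\tilde A$ have kernels $D_t\ell$ and $-D_t\tilde\ell$, and put
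$$N=A+\tilde A,\qquad S=AP_+-\tilde AP_- .$$
Thus $S(j,k)=k\hat\ell(j,k)$ for $k\le0$, and $S(j,k)=k\,\overline{\hat\ell(-j,-k)}$ for $k>0$.

**Lemma A.1 (Residual formula).** *The operator $I-N$ is invertible on $L^2$, and*
$$R_X=2D(I-N)^{-1}S=2DS+R',\qquad R'=2DN(I-N)^{-1}S. \tag{2}$$

*Proof.* Write a smooth $f$ as $F+\tilde F$, the traces of a holomorphic and an antiholomorphic function. Then $\Lambda_Xf=D(F-\tilde F)$. Put $g=P_-F-P_+\tilde F$. Up to constants,
$$F=P_+f+g,\qquad \tilde F=P_-f-g,\qquad\text{and hence}\qquad R_Xf=2Dg. \tag{3}$$
We have $X'(t)/(X(t)-X(s))=iw/(w-z)+\partial_t\ell$. The Cauchy and Plemelj formulas therefore give $P_-F=AF$. By conjugation, $P_+\tilde F=\tilde A\tilde F$. Both $A$ and $\tilde A$ annihilate constants, so $g=Sf+Ng$.

The kernel of $N$ is $2\partial_t\arg(X(t)-X(s))-1$. Thus $N=2\mathcal K-\Pi_0$, where $\mathcal K$ is the double-layer operator with $\mathcal K1=1/2$ and $\Pi_0$ takes the mean. The eigenvalue $1/2$ of $\mathcal K$ is algebraically simple [14, Chapter 6]. If $v=Nv$, then $(I-2\mathcal K)v$ is constant, so $(I-2\mathcal K)^2v=0$. Hence $v$ is constant, and $v=Nv=0$. The Fredholm alternative completes the proof. ∎

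**Lemma A.2 (Decay in each index).** *Suppose that*
$$\sum_{(j,k)\ne0}|\hat\ell(j,k)|\,e^{(1-\theta)\omega(|j|+|k|)}\le C$$
*on a family of curves that is compact in $C^2$. Then, uniformly on that family,*
$$|R'(j,k)|\le Ce^{-(1-2\theta)(\omega(j)+\omega(k))}.$$
*If $\omega$ is linear, the same bound holds for $R_X(j,k)$.*

*Proof.* The operator $N$ depends continuously on $X\in C^2$, so $(I-N)^{-1}$ is uniformly bounded. Therefore $|R'(j,k)|\le C|j|\,\|N^*e_j\|_{L^2}\|Se_{-k}\|_{L^2}$. Powers of $x$ are $O(e^{\theta\omega(x)})$, so the hypothesis gives
$$|j|\,\|N^*e_j\|_{L^2}\le Ce^{-(1-2\theta)\omega(j)},\qquad \|Se_{-k}\|_{L^2}\le Ce^{-(1-2\theta)\omega(k)}.$$
For linear $\omega$, the entries of $2DS$ obey the stated bound directly. ∎

For real $p$ we have $\bar Q=1+\sum_k\hat p(k)\overline{\Delta_{-k}}$. We use the logarithm of this expression to define $\tilde\ell$ for complex $p$. Then (2) extends $R_p$ holomorphically from real $p>-1$, and we denote the extension by $\mathsf R_p$. It is uniformly bounded on $L^2$ for $p$ in a small complex ball $\|p\|_\omega<\delta$. The same holds in a complex neighborhood of any compact convex subset of $\mathcal P_K$.

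For $|j|,|k|\ge2$, define
$$\Theta B(j,k)=b(j+1,k-1)-2b(j,k)+b(j-1,k+1),\qquad b(j,k)=\frac{B(j,k)}{2|jk|}.$$
Then $|\Theta B(j,k)|\le2\|B\|$.

**Lemma A.3 (Linear and quadratic terms).** *The Taylor series $\mathsf R_p=R^{(1)}+R^{(2)}+\cdots$ at $p=0$ satisfies*
$$R^{(1)}(j,k)=-2(jk)_+\,\hat p(j+k),\qquad \Theta R^{(2)}(j,k)=\hat p(j)\hat p(k).$$

*Proof.* It suffices to treat real $p$. For $n\ge1$, the function $X_p^n=(1+p)^ne_n$ is a holomorphic trace, so $R_pX_p^n=-2|D|P_-X_p^n$. Comparing orders in $p$ gives
$$R^{(1)}e_n=-2n|D|P_-(pe_n),\qquad R^{(2)}e_n=-nR^{(1)}(pe_n)-n(n-1)|D|P_-(p^2e_n).$$
The first identity, reality and $R_p1=0$ give the formula for $R^{(1)}$. For $k=-n$, $j\ne0$ and $m=j+k$, the second becomes
$$\frac{R^{(2)}(j,k)}{2|jk|}=\sum_a\big((a-j)\operatorname{sgn}j\big)_+\hat p(a)\hat p(m-a)-\frac{|k|-1}{2}\,\mathbf 1_{j<0}\,\widehat{p^2}(m).$$
Take the second difference in $j$ with $m$ fixed. No signs change, because $|j|,|k|\ge2$. The last term is affine in $j$ and drops out, and only $a=j$ survives in the sum. Reality gives the case $k>0$. ∎

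## Appendix B. Proofs for the Theoretical Analysis

### B.1 Propagation of Smallness

**Lemma B.1.** *(a) Let $\Phi$ be holomorphic with $|\Phi|\le1$ on the complex ball $\|p\|_\omega<\delta$, and suppose $|\Phi|\le\varepsilon$ for real $p$. Let $\Phi_1$ and $\Phi_2$ be the linear and symmetric bilinear forms in its Taylor series at $0$. Then*
$$|\Phi_1(e_j)|\le C\varepsilon^{1-\theta}\|e_j\|_\omega,\qquad |\Phi_2(e_j,e_k)|\le C\varepsilon^{1-\theta}\|e_j\|_\omega\|e_k\|_\omega .$$

*(b) Let $U\subset\mathbb C^m$ be open and connected, with $0\in U$. Let $E\subset U\cap\mathbb R^m$ be a closed cube. There are $C,\kappa>0$ and a ball about $0$ on which $|\Phi|\le C\|\Phi\|_{L^2(E)}^\kappa$, for every holomorphic $\Phi$ with $|\Phi|\le1$ on $U$.*

*Proof.* (a) Fix a real $p$ of norm one. Apply the two-constants theorem to $\tau\mapsto\Phi(\tau p)$ on the upper and lower half-discs. The harmonic measure of the diameter tends to $1$ at the origin, so $|\Phi(\tau p)|\le\varepsilon^{1-\theta}$ on a disc depending only on $\delta$ and $\theta$. Cauchy's estimates bound $\Phi_1(p)$ and $\Phi_2(p,p)$. Now polarize, and split $e_j$ and $e_k$ into real and imaginary parts.

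(b) The gradient of $\Phi$ is uniformly bounded on $E$, so $\sup_E|\Phi|\le C\|\Phi\|_{L^2(E)}^{2/(m+2)}$. The two-constants theorem, applied to one variable at a time, gives a power bound on a polydisc centered in $E$. The three-circles theorem carries it to $0$ along a fixed chain of balls. ∎

### B.2 The Lower Bound in Theorem 5.1

Suppose a model has error at most $\varepsilon$ for all small real $p$. Let $L$ be a linear functional that annihilates $B_1,\dots,B_W$ and satisfies $|L(B)|\le2\sup|B(j,k)|$. Then $|L(R_p)-L(B_0)|\le2\varepsilon$. Since $R_0=0$, it follows that $|L(R_p)|\le4\varepsilon$. So Lemma B.1(a) applies to a fixed multiple of $\Phi(p)=L(\mathsf R_p)$. We choose $L$ in two ways.

*Width.* Comparing lattice points with unit squares, subadditivity gives
$$V(T-C)\le\#(H_T\cap\mathbb Z^2)\le V(T+C). \tag{4}$$
Set $T=(1+\theta)V^{-1}(2W)$ and $J=\omega^{-1}(T)$, and let
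$$\Sigma=\{(j,k)\in H_T\cap\mathbb Z^2:\ j\le k,\ |j|\ge2,\ |k|\ge2\}.$$
Moving the lattice points of $H_{T-2\omega(2)}$ two steps away from each axis shows that $\#\Sigma\ge\frac12V(T-C)$. This exceeds $W$ when $W$ is large.

There is therefore $\lambda\in\mathbb C^\Sigma$ with $\sum|\lambda_{jk}|=1$ such that $L(B)=\sum\lambda_{jk}\Theta B(j,k)$ annihilates $B_1,\dots,B_W$. By Lemma A.3, $\Phi_2(p,p)=\sum\lambda_{jk}\hat p(j)\hat p(k)$. At a pair $(j,k)$ maximizing $|\lambda_{jk}|$,
$$\frac1{2\,\#\Sigma}\le|\Phi_2(e_j,e_k)|\le C\varepsilon^{1-\theta}(1+J)^2e^T .$$
Since $\#\Sigma\le(2J+1)^2$ and $\log J=o(T)$, we obtain $\varepsilon^{1-\theta}\ge e^{-(1+o(1))T}$.

*Rank.* Let $n=\lfloor r/2\rfloor+1$. Choose $g=\sum_{1\le|j|\le n}g_je_j$ orthogonal to the trunk space, with $\sum|g_j|=1$. Let $j$ maximize $|g_j|$, put $k=\operatorname{sgn}j$, and take $L(B)=\langle Be_{-k},g\rangle$. Lemma A.3 gives
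$$\frac1n\le|\Phi_1(e_{j+k})|\le C\varepsilon^{1-\theta}(n+2)e^{\omega(n+1)} .$$
Hence $\varepsilon^{1-\theta}\ge e^{-(1+o(1))\omega(r/2)}$. Letting $\theta\to0$ in both estimates proves the lower bound on $\mathcal E$. ∎

### B.3 The Upper Bound in Theorem 5.1

Fix a large $T$ and put $J=\omega^{-1}(T)$. The cross $H_T$ lies in the diamond $\{|j|+|k|\le J\}$. A *run* is a maximal set of consecutive lattice points of a line $j+k=m$ that lie in the diamond but outside $H_T$.

The function $j\mapsto\omega(j)+\omega(m-j)$ is concave between $0$ and $m$, and monotone on either side. Each line therefore has at most three runs, and there are $O(J)$ runs in total. No run meets a coordinate axis, since points of the diamond on the axes lie in $H_T$.

An *atom* is a product $\psi=z^uw^v\Delta_{k_1}\cdots\Delta_{k_q}$ with $q\ge0$ and all $k_i\ne0$. Its *cost* is
$$\operatorname{cost}\psi=\omega(u)+\omega(v)+\sum_i\omega(k_i).$$
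We write $\|\psi\|_1$ for the sum of the moduli of its Fourier coefficients. Every $(j,k)$ in its Fourier support satisfies $\omega(|j|+|k|)\le\operatorname{cost}\psi$.

**Lemma B.2 (Polynomial structure outside the cross).** *If $\operatorname{cost}\psi\le T$, then on each run $\hat\psi(j,k)$ is a polynomial in $j$ of degree less than $T/\omega(1)$.*

*Proof.* If $q=0$, the support lies in $H_T$. Otherwise $\psi$ is homogeneous of degree $m=u+\sum k_i$, and
$$\psi(z,1)=z^u(1-z)^{-q}\prod_i(1-z^{k_i+1}).$$
For $I\subset\{1,\dots,q\}$, put $u_I=u+\sum_{i\in I}k_i$. Let $P(n)=(n+1)\cdots(n+q-1)/(q-1)!$. Expanding gives
$$\hat\psi(j,m-j)=\sum_I(-1)^{|I|}\,P(j-u_I-|I|)\,\mathbf 1_{j\ge u_I+|I|}.$$
The polynomial $P$ vanishes at $-1,\dots,1-q$. So for $j\ne u_I$ the indicator can be replaced by $\mathbf 1_{j>u_I}$. By subadditivity, $(u_I,m-u_I)\in H_T$. Each new indicator is therefore constant on each run. The degree is at most $q-1$, and $q\,\omega(1)\le T$. ∎

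**Lemma B.3 (Expansion into atoms).** *Under the assumptions of Theorem 5.1, we can write $\ell=\mathrm{const}+\sum c_\psi\psi$ with*
$$\sum|c_\psi|\,\|\psi\|_1\,e^{(1-\theta)\operatorname{cost}\psi}\le C,$$
*uniformly on $\mathcal A_\omega(M,c)$.*

*Proof.* If $M<1$, expand $\log(1+\sum\hat p(k)\Delta_k)$ in its power series.

Now let $\omega(x)=o(x)$. Choose $k_0$ with $Me^{-\theta\omega(k_0)}\le c/4$. Split $Q=Q_0+Q_1$, where $Q_1=\sum_{|k|>k_0}\hat p(k)\Delta_k$. Then
$$\sum_{|k|>k_0}|\hat p(k)|\,\|\Delta_k\|_1\,e^{(1-\theta)\omega(k)}\le c/4. \tag{5}$$
In particular, $|Q_0|\ge3c/4$ on $\mathbb T^2$. The trigonometric polynomials $Q_0$ have bounded degrees and coefficients. Hence $|Q_0|\ge c/2$ for $|\operatorname{Im}s|,|\operatorname{Im}t|\le\sigma$, with $\sigma>0$ uniform.

The $(u,v)$ Fourier coefficient of $Q_0^{-q}$ is therefore at most $(2/c)^qe^{-\sigma(|u|+|v|)}$. The nonconstant coefficients of $\log Q_0$ are at most $Ce^{-\sigma(|u|+|v|)}$. Expand
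$$\ell=\log Q_0+\sum_{q\ge1}\frac{(-1)^{q-1}}q\,Q_0^{-q}Q_1^q$$
into atoms. By (5), the term of index $q$ contributes at most $2^{-q}\big(\sum_ue^{\omega(u)-\sigma|u|}\big)^2$. The last sum converges because $\omega(x)=o(x)$. The term $\log Q_0$ is bounded in the same way. ∎

*Construction of the model.* Let $\mathcal V_T$ be the space of matrices that are supported in the diamond and are polynomials of degree at most $T/\omega(1)+2$ on each run.

Discard from $\ell$ all atoms of cost greater than $T$. On the support of an atom we have $|jk|\le Ce^{\theta\operatorname{cost}\psi}$. By Lemma B.3, the matrix of $2DS$ changes by at most $Ce^{-(1-2\theta)T}$ in $\|\cdot\|_1$. The new matrix lies in $\mathcal V_T$, by Lemma B.2 and because $k$ has constant sign on each run.

The class $\mathcal A_\omega(M,c)$ is compact in $C^2$, and Lemma B.3 verifies the hypothesis of Lemma A.2. The entries of $R'$ outside $H_T$ thus have total modulus at most $Ce^{-(1-3\theta)T}$. Altogether, $R_X$ is within $Ce^{-(1-3\theta)T}$ of $\mathcal V_T$ in $\|\cdot\|_1$. Averaging over transposition and conjugation makes the approximant real and symmetric without increasing the error.

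*Counting.* The real symmetric elements of $\mathcal V_T$ form a real space of dimension at most
$$\tfrac12\#(H_T\cap\mathbb Z^2)+O(JT).$$
For linear $\omega$ there are no runs, and the remainder is $O(J)$. For $\omega(x)=o(x)$ we have $\omega^{-1}(\theta T)/T\to\infty$. In both cases the remainder is negligible compared with $V((1+\theta)T)\ge4J\omega^{-1}(\theta T)$. By (4), the dimension is at most $(\frac12+o(1))V((1+\theta)T)$. The ranges lie in the trigonometric polynomials of degree at most $J$.

Let $T_*=\min\{\omega(r/2),V^{-1}(2W)\}$ and take $T=T_*/(1+\theta)^2$. For $b\ge1$, concavity gives $V(bT)\ge b^2V(T)$ and $\omega^{-1}(bT)\ge b\,\omega^{-1}(T)$. For large $T_*$, the dimension is therefore at most $W$, and $2J+1\le r$. A basis of this space defines an $(r,W)$-model with error at most $Ce^{-(1-3\theta)T}$. Letting $\theta\to0$ proves Theorem 5.1. ∎

### B.4 Proof of Corollary 5.2

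By Theorem 5.1, both $\omega(r_\varepsilon/2)$ and $V^{-1}(2W_\varepsilon)$ are asymptotic to $\log(1/\varepsilon)$. Part (a) follows from
$$V(T)=4\,(T/\rho)^{2/\gamma}\,\frac{\Gamma(1+1/\gamma)^2}{\Gamma(1+2/\gamma)}.$$
In part (b), $\log\omega^{-1}(T)\sim T^{1/\nu}$, and
$$4\,\omega^{-1}(T/2)^2\le V(T)\le4\sum_{0\le i\le T}\omega^{-1}(i+1)\,\omega^{-1}(T-i).$$
Concavity of $x^{1/\nu}$ gives $\log V(T)\sim2(T/2)^{1/\nu}$, which proves the claim. ∎

## Appendix C. Proofs for Fourier-Parameterized Domains

With finitely many parameters, the quadratic term spans only a bounded number of dimensions. We use Taylor coefficients of high order instead.

**Lemma C.1.** *Let $E\subset\mathcal P_K$ be a closed cube, where $K\ge2$. For any $(r,W)$-model there are an integer $m\le5\min(r,\sqrt W)$ and a continuous function $\Phi$ on $E$ such that*
$$\|\Phi\|_{L^2(E)}\ge C^{-m},\qquad |\Phi(p)|\le\sum_{k=1}^m\|(R_p-B)e_k\|_{L^2}$$
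*for all $p\in E$ and all $B\in B_0+\operatorname{span}(B_1,\dots,B_W)$.*

*Proof.* Let $U$ be a connected complex neighborhood of the convex hull of $E\cup\{0\}$ on which $\mathsf R_p$ is bounded. On the complex plane $p=\alpha e_2+\beta e_{-2}$,
$$\ell=\log\Big(1+\alpha(z^2+zw+w^2)-\frac{\beta}{zw}\Big),\qquad \tilde\ell=\log\Big(1-\alpha zw+\beta\big(z^{-2}+z^{-1}w^{-1}+w^{-2}\big)\Big).$$
For $k\ge1$, the function $Se_k$ is $-k$ times the coefficient of $w^{-k}$ in $\ell$. Expanding in $\beta$ gives
$$Se_k=\beta^k(z+\alpha z^3)^{-k}+O(\beta^{k+1}).$$
At $\beta=0$ neither logarithm contains negative powers of $z$. There $P_-N=0$, and so $P_-(I-N)^{-1}=P_-$. For integers $0\le2a<k$, formula (2) now yields
$$\Phi_{ak}:=\langle\mathsf R_pe_k,e_{2a-k}\rangle=2(2a-k)\binom{-k}{a}\alpha^a\beta^k+O(\beta^{k+1}). \tag{6}$$

*The case $\sqrt W\le r$.* Put $m=\lceil4\sqrt W\rceil$ and $\Sigma=\{(a,k):0\le2a<k\le m\}$. Then $\#\Sigma\ge m^2/4\ge2(W+1)$.

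Let $\mathsf T$ be the square matrix that sends $\lambda\in\mathbb C^\Sigma$ to the coefficients of $\alpha^{a'}\beta^{k'}$, $(a',k')\in\Sigma$, in $\sum\lambda_{ak}\Phi_{ak}$. By (6), $\mathsf T$ is triangular with nonzero integers on the diagonal. Cauchy's estimates give $\|\mathsf T\|\le C^m$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy
$$1\le|\det\mathsf T|\le s_1^{W+1}\,s_{W+2}^{\#\Sigma-W-1},$$
so $s_{W+2}\ge C^{-m}$.

The span of the first $W+2$ right singular vectors contains a unit vector $\lambda$ with
$$\sum\lambda_{ak}\langle B_ie_k,e_{2a-k}\rangle=0\qquad(0\le i\le W).$$
Put $\Phi=\sum\lambda_{ak}\Phi_{ak}$, regarded as a function on $U$. The pointwise bound follows from the Cauchy–Schwarz inequality. Moreover, $|\Phi|\le Cm$ on $U$, and $\Phi$ has a Taylor coefficient of order at most $2m$ with modulus at least $C^{-m}$. Lemma B.1(b) and Cauchy's estimates give $\|\Phi\|_{L^2(E)}\ge C^{-m}$, with a larger $C$.

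*The case $r<\sqrt W$.* Put $m=r+1$. Choose a unit vector $g=\sum_{k=1}^mg_ke_{-k}$ orthogonal to the trunk space, and an index $k$ with $|g_k|\ge m^{-1/2}$. Let $\Phi(p)=\langle(\mathsf R_p-B_0)e_k,g\rangle$, which satisfies the pointwise bound. By (6), its coefficient of $\alpha^0\beta^k$ is $-2k\bar g_k$.

If $|\langle B_0e_k,g\rangle|\ge1+\sup_U\|\mathsf R_p\|_{L^2\to L^2}$, then $|\Phi|\ge1$ and we are done. Otherwise $|\Phi|\le C$ on $U$, and we conclude as in the first case. ∎

**Proof of Theorem 6.1(a).** The lower bound follows from Lemma C.1 with a cube $E\subset\mathcal A$.

For the upper bound, the trigonometric polynomials $Q$ form a compact family without zeros on $\mathbb T^2$. They are therefore bounded away from zero on a common complex neighborhood of $\mathbb T^2$, and $\hat\ell$ decays exponentially, uniformly on $\mathcal A$. Lemma A.2 with a linear weight gives $|R_p(j,k)|\le Ce^{-\sigma(|j|+|k|)}$ for some $\sigma>0$. Keep the entries with $|j|,|k|\le(n-1)/2$. This uses at most $n$ trunk functions and $n^2$ features. ∎

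**Proof of Theorem 6.1(b).** We may replace $\mu$ by the dominated law in its definition. We may also shrink the ranges of the parameters so that $|a_0-1|\le1/20$, $c_1$ is bounded away from zero, and $\|p\|_\omega\le1/4$ for $\omega(x)=4x$.

Write $Y=R_p-\mathcal N(a_0X_p)$, which is bounded from $C^0$ to $L^2$. The series
$$\log|a_0X_p-y|=\log|y|-\sum_{l\ge1}\frac1{2l}\Big[(a_0X_p/y)^l+(a_0\bar X_p/\bar y)^l\Big]$$
converges uniformly, and $|y|/a_0<1.9$. Parseval's identity in $\arg y$ gives
$$\sum_{l\ge0}4^{-l}\big(\|YX_p^l\|_{L^2}^2+\|Y\bar X_p^l\|_{L^2}^2\big)\le C\,\mathbb E_{\arg y}\|Yf\|_{L^2}^2 . \tag{7}$$

Next we expand $e_k$, $k\ge1$, in these powers. By (3), $e_k=F_1+\bar F_2$, where $F_1=e_k+g$ and $F_2=-\bar g$ are holomorphic traces. Here $g$ has mean zero and $2Dg=R_pe_k$. Lemmas B.3 and A.2 with $\theta=1/4$ give $|\hat g(j)|\le Ce^{-2|j|}$. Thus $F_1$ and $F_2$ extend holomorphically in $z$ to $1\le|z|\le4$, where they are bounded by $C4^k$.

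The holomorphic function with trace $F_b$, $b=1,2$, has Taylor coefficients at the origin
$$c_{b,l}=\frac1{2\pi i}\oint_{|z|=1}F_b\,X_p^{-l-1}\,dX_p .$$
On the annulus we have $|p(z)|\le1/4$, so $|X_p(z)|\ge3|z|/4$. Moving the contour to $|z|=4$ gives $|c_{b,l}|\le C4^k3^{-l}$. The Taylor series therefore converge uniformly on the closed domain, and
$$e_k=\sum_{l\ge0}\big(c_{1,l}X_p^l+\bar c_{2,l}\bar X_p^l\big).$$
The Cauchy–Schwarz inequality and (7) now give $\|Ye_k\|_{L^2}^2\le C16^k\,\mathbb E_{\arg y}\|Yf\|_{L^2}^2$. Sum over $k\le m$, integrate over the remaining parameters, and apply Lemma C.1. ∎

## Appendix D. Extension to Higher Dimensions

We prove Theorem 5.3. Here $J=(T/\rho)^{1/\gamma}$, the set $H_T$ is $J$ times a fixed compact set, and $V_d(T)$ is a constant times $J^{2d}$. The operator $G(\eta)$ annihilates constants and has mean-zero range, so we may work on mean-zero functions.

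**Expansion.** Flatten the domain by $y\mapsto y-\eta(x)$. The Dirichlet form then has coefficient matrix $I+Z(x)$, where
$$Z=\begin{pmatrix}0&-\nabla\eta\\-\nabla\eta^\top&\nabla\eta\cdot\nabla\eta\end{pmatrix},\qquad \sum_l|\hat Z(l)|\,e^{\omega(l)}\le M+M^2\le\tfrac18 .$$
In $L^2(\mathbb T^d\times\mathbb R_-)^{d+1}$, let $\Pi$ be the orthogonal projection onto the closure of the gradients of functions vanishing at $y=0$. Let $\mathsf E$ be the isometry $e_\xi\mapsto|\xi|^{-1/2}\nabla(e_\xi e^{|\xi|y})$, so that $\Pi\mathsf E=0$. The weak formulation shows that the solution with trace $|D|^{-1/2}f$ has gradient $(I+\Pi Z)^{-1}\mathsf Ef$. Consequently,
$$|D|^{-1/2}G(\eta)|D|^{-1/2}=I+\sum_{q\ge1}\mathsf E^*Z(-\Pi Z)^{q-1}\mathsf E. \tag{8}$$
This also extends $G$ to a bounded holomorphic map on the complex ball $\|\eta\|_\omega<M$.

Both $\Pi$ and $\mathsf E$ are Fourier multipliers in $x$. Put $\nabla_\xi=(i\xi,\partial_y)$. With a Dirichlet condition at $y=0$, their symbols for $\xi\ne0$ are
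$$\Pi(\xi)=-\nabla_\xi(\xi\cdot\xi-\partial_y^2)^{-1}\nabla_\xi\cdot\ ,\qquad \mathsf E(\xi)=(\xi\cdot\xi)^{-1/4}\,\nabla_\xi e^{y\sqrt{\xi\cdot\xi}}.$$
Scaling $\xi$ by a positive factor amounts to a unitary dilation in $y$. By compactness of the unit sphere, both symbols are holomorphic with norm at most $2$ in a cone $|\operatorname{Im}\xi|<c_0|\operatorname{Re}\xi|$.

**Upper bound.** Expand each $Z$ in (8) into Fourier modes. The term with modes $l_1,\dots,l_q$ sends $e_\xi$ to $\psi(\xi)e_{\xi+m}$, where $m=\sum l_i$ and
$$\psi(\xi)=\pm\,\mathsf E(-\xi_q)^\top\hat Z(l_q)\,\Pi(\xi_{q-1})\cdots\Pi(\xi_1)\,\hat Z(l_1)\,\mathsf E(\xi_0),\qquad \xi_i=\xi+l_1+\dots+l_i.$$
Discarding the terms with $\sum\omega(l_i)>T$ costs at most $e^{-T}$. For each remaining term, $\sum|l_i|\le J$. Moreover, $\xi_i=0$ implies that the matrix index $(\xi+m,-\xi)$ lies in $H_T$.

Fix $\sigma>0$ and keep all entries within distance $\sigma J$ of $H_T$. At every other entry, all $|\xi_i|\ge\sigma J/2$. Put $b_\psi=2^{q+1}\prod|\hat Z(l_i)|$, and note that $\sum b_\psi\le1$. We approximate $\psi$ at these other entries in two ranges, with $C_1$ a large fixed constant.

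- *The range $|\xi|\le C_1J$.* Around each such $\xi$, the function $\psi$ is holomorphic and bounded by $b_\psi$ on a complex ball of radius comparable to $\sigma J$. For each $m$, these points are covered by $O_\sigma(1)$ of the concentric balls of half that radius. On each of them, a Taylor polynomial of degree $O(T)$ has error at most $b_\psi e^{-T}$.
- *The range $|\xi|>C_1J$.* Dilations in $y$ commute with each $\hat Z(l)$. So $\psi$ is unchanged if every $\xi_i$ is replaced by $\xi/|\xi|+\tau(l_1+\dots+l_i)/J$, where $\tau=J/|\xi|$. As a function of $(\xi/|\xi|,\tau)$, it is holomorphic and bounded by $b_\psi$ on a fixed neighborhood of $S^{d-1}\times[0,1/C_1]$. Taylor polynomials of degree $O(T)$ in finitely many charts give the same error.

These polynomial spaces depend on $m$, but not on $\eta$ or on the individual modes. Their total dimension is $O_\sigma(J^dT^d)$, which is $o(J^{2d})$ because $\gamma<1$. Each term is a weighted shift, so its operator error is the supremum of its symbol error. The total error is therefore at most $2e^{-T}$.

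The number of entries kept is at most $(1+\delta_\sigma+o(1))V_d(T)$, where $\delta_\sigma\to0$ as $\sigma\to0$. Passing to real symmetric parts, as in Appendix B.3, leaves real dimension at most $\frac12(1+\delta_\sigma+o(1))V_d(T)$. Letting $\sigma\to0$ proves the upper bound on $\mathcal E_d(W)$.

**Lower bound.** Expanding the identity $G(\eta)(e_\xi e^{|\xi|\eta})=(|\xi|-i\xi\cdot\nabla\eta)e_\xi e^{|\xi|\eta}$ gives the Craig–Sulem quadratic term
$$G^{(2)}=|D|\eta|D|\eta|D|-\tfrac12|D|^2\eta^2|D|-\tfrac12|D|\eta^2|D|^2 .$$
For $j,k\ne0$, this reads
$$\frac{G^{(2)}(j,k)}{|j||k|}=\sum_{a+b=j+k}\Big(|j-a|-\frac{|j|+|k|}2\Big)\hat\eta(a)\hat\eta(b).$$

Suppose $B_0+\operatorname{span}(B_1,\dots,B_W)$ achieves error $\varepsilon$. Set $T=(1+\theta)V_d^{-1}(2W)$, and let $\Sigma$ consist of the lattice points $(j,k)\in H_T$ with $j,k\ne0$. Consider the symmetric arrays $\lambda$ on $\Sigma$ such that, for every $m$,
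$$\sum_{j+k=m}\lambda_{jk}=\sum_{j+k=m}(|j|+|k|)\lambda_{jk}=0 .$$
They form a space of dimension at least $\frac12\#\Sigma-O(J^d)$, which exceeds $W$ for large $W$. Choose such an array of unit $\ell^2$ norm for which
$$L(B)=\sum\lambda_{jk}\frac{B(j,k)}{|j||k|}$$
annihilates $B_1,\dots,B_W$.

The function $\Phi(\eta)=L(G(\eta)-G(0))$ is bounded by $CJ^d$ on the complex ball, and by $CJ^d\varepsilon$ for real $\eta$. Its symmetric bilinear Taylor form is
$$\Phi_2(e_a,e_b)=\sum_{j+k=a+b}\lambda_{jk}\,|j-a| .$$
We have $|\xi|=c_d\int_{\mathbb R^d}(1-\cos\xi\cdot x)|x|^{-d-1}dx$ with $c_d>0$. The zero-sum condition and Parseval's identity on $[-\pi,\pi]^d$ therefore give
$$-\sum_{(a,b)\in\Sigma}\bar\lambda_{ab}\,\Phi_2(e_a,e_b)=c_d\sum_m\int_{\mathbb R^d}\Big|\sum_j\lambda_{j,m-j}\,e^{ij\cdot x}\Big|^2\frac{dx}{|x|^{d+1}}\ \ge\ \frac1C .$$
Hence $|\Phi_2(e_a,e_b)|\ge J^{-d}/C$ for some $(a,b)\in\Sigma$. Lemma B.1(a), whose proof applies unchanged on $\mathbb T^d$, gives $1\le CJ^{2d+2}\varepsilon^{1-\theta}e^T$. Since $\log J=o(T)$, letting $\theta\to0$ completes the proof. ∎
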